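# Anchored Loopless Stochastic ADMM With Optimal Gradient and Constraint Complexities for Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu *et al.* analyzed a loopless variance reduced stochastic alternating direction method of multipliers (ADMM) for strongly convex finite sums with a constraint $Ax+By=c$, where $A$ has full row rank. Their guarantee needs at least of order $\kappa\chi\log(1/\varepsilon)$ iterations, where $\kappa$ and $\chi$ are the condition numbers of the loss and of $AA^T$. Recent methods need only $\mathcal O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ iterations, but for a general regularizer they evaluate all $n$ component gradients in each one. We propose an anchored loopless stochastic ADMM (AL-SADMM) that keeps this iteration count and uses only $\mathcal O((n+\sqrt{n\bar\kappa})\log(1/\varepsilon))$ component gradients in total, where $\bar\kappa$ is the average component condition number. The method has no inner loop, restart, or matrix inversion. A dual error bound replaces full row rank, which covers graph-guided penalties, and separable constraints can be sampled one block at a time. A second parameter choice saves a factor $\log(n/\bar\kappa)$ when $n\gg\bar\kappa$. Both counts then match lower bounds for zero-respecting methods up to constants.**

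***Index Terms*—ADMM, error bound, loopless algorithm, momentum acceleration, oracle complexity, variance reduction.**

## I. Introduction

Many learning and estimation tasks couple a large data-fitting term to a regularizer through linear equations:

$$\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}}\ \Big\{f(x)+h(y),\ \text{ s.t. } Ax+By=c\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

Examples include graph-guided logistic regression, learning with linear inequality constraints, and consensus over sensor networks. A stochastic ADMM for (1) pays for component gradients $\nabla f_i$. It also pays for *constraint steps*, each consisting of a $y$-subproblem and products with $A$ and $A^T$. This article minimizes both costs when $f$ is strongly convex (SC).

### A. Motivations

Liu *et al.* [1] replaced the outer loop of SVRG-ADMM [2] with a coin flip. Their main theorem gives linear convergence of the resulting method, LVR-SADMM, through a one-iteration Lyapunov inequality. It leaves three issues open.

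First, the rate is not accelerated, and the accelerated variant in [1] has no convergence proof. Second, the gradient count grows with the condition number of $A$. The same is true of the best later methods for general $h$ [9], [10]. Third, $A$ must have full row rank, which fails for the matrix $A=[M;I]$ used in the experiments of [1].

### B. Our Main Contributions

1) *Accelerated Linear Convergence:* For every mini-batch size and snapshot probability, AL-SADMM contracts a Lyapunov function in expectation at each iteration (Theorem 1). The rate is accelerated in both condition numbers.
2) *Two Optimal Complexities at Once:* The gradient count is independent of the constraint, while the number of constraint steps stays optimal (Corollary 1, Theorems 2 and 3). For $\bar\kappa\approx\kappa\ge n$, this saves a factor of order $\sqrt{n\chi}$ in gradients over [10].
3) *A Weaker Assumption:* The matrix $A$ may be rank deficient, and the optimal multiplier need not be unique (Proposition 1).
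4) *Sampled Constraints:* If the constraint separates into blocks, each iteration touches only one of them.

### C. Roadmap

Section II fixes notation and reviews earlier work. Section III states the algorithm and its convergence results. Section IV gives lower bounds, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Common Assumptions

We write $h(y)=\sum_{j=1}^mh_j(y_j)$ and split the constraint as $A_jx+B_jy_j=c_j$, $j=1,\dots,m$. Thus $A=[A_1;\dots;A_m]\neq0$ and $B$ is block diagonal. **The choice $m=1$ is always allowed and is the setting of [1].** For $m>1$, a constraint step involves a single block.

**TABLE I. Notations**

| Notation | Definition |
|---|---|
| $\mu$, $L$ | Strong convexity and smoothness constants of $f$ |
| $\bar L$ | $\frac1n\sum_iL_i$, where $f_i$ is $L_i$-smooth |
| $\kappa$, $\bar\kappa$, $\kappa_{\max}$ | $L/\mu$, $\bar L/\mu$, $\max_iL_i/\mu$ |
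| $a$ | $\max_j\Vert A_j\Vert_2$ |
| $\sigma_{\min}(\cdot)$ | Smallest eigenvalue |
| $\sigma$ | Error bound constant; $\sigma_{\min}(AA^T)$ under full row rank |
| $\chi$, $K$ | $a^2/\sigma$ and $\max\{m,\sqrt\kappa,m\sqrt{\kappa\chi}\}$ |
| $D_f(w,x)$ | $f(w)-f(x)-\langle\nabla f(x),w-x\rangle$ |
| $U_j$ | Embedding of block $j$ in the multiplier space, so $A^TU_j=A_j^T$ |
| $\mathbb E_k$ | Expectation given the state at the start of iteration $k$ |

*Assumption 1:* Each $f_i$ is convex and $L_i$-smooth, and $f$ is $L$-smooth.

Since $nf-f_i$ is convex, $f_i$ is also $nL$-smooth. We therefore take $0<L_i\le nL$, so that $\bar\kappa\le n\kappa$.

*Assumption 2:* Each $h_j$ is proper, closed, and convex, and the $y$-subproblems have solutions. There is a point $(x^*,y^*,\lambda^*)$ with

$$\nabla f(x^*)+A^T\lambda^*=0,\qquad -B^T\lambda^*\in\partial h(y^*),\qquad Ax^*+By^*=c. \tag{2}$$

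We fix $(x^*,y^*)$ and let $\Lambda^*$ be the closed convex set of all $\lambda^*$ satisfying (2).

### B. Related Work

In this subsection $m=1$. SVRG-ADMM [2], ASVRG-ADMM [3], and LVR-SADMM [1] have linear rates under full row rank. In the notation of [1], the contraction factor in its Theorem 1 is at least $1-\mu\eta/\gamma$. Its hypotheses force $\beta\sigma>p\max_iL_i$ and $\eta/\gamma<p/(2\beta\|A\|_2^2)$. That factor therefore exceeds $1-1/(2\kappa_{\max}\chi)$ for every admissible parameter choice.

Without constraints, Katyusha [4] and its loopless forms [5], [6] need $\mathcal O((n+\sqrt{n\bar\kappa})\log(1/\varepsilon))$ gradients. Hannah *et al.* [7] saved a factor $\log(n/\bar\kappa)$ for large $n$, using SVRG with an outer loop.

For affine constraints, Salim *et al.* [8] obtained optimal numbers of full gradients and matrix products through an inner Chebyshev loop. For general $h$, Zhu *et al.* [9] reached $\sqrt{\kappa\chi}\log(1/\varepsilon)$ iterations up to logarithmic factors. Li and Grigas [10] attained this order exactly with two single-loop methods, one for $\chi\lesssim\kappa$ and one for $\chi\gtrsim\kappa$. Their randomized variants sample columns of $A$ and require affine constraints. Condat *et al.* [11] accelerated a predictor-corrector method when the dual problem is SC. The methods for general $h$ in [9]–[11] use a full gradient at every step.

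For consensus constraints, Li *et al.* [12] attained optimal component gradient and communication counts. Song *et al.* [13] attained optimal full gradient and communication counts in a single loop by skipping gradients at random. Nested inexact schemes also separate oracle costs, with additional logarithms [14] or in sublinear regimes [15]. Xiao and Liu [16] used restarts to obtain linear convergence of a randomized primal-dual method under a growth condition.

### C. Comparison With Related Work

**TABLE II. Guarantees for $m=1$ and full row rank, omitting the factor $\log(1/\varepsilon)$**

| Method | General $h$ | Component gradients | Constraint steps |
|---|---|---|---|
| LVR-SADMM [1] | Yes | at best $n+\kappa_{\max}\chi$ | at best $\kappa_{\max}\chi$ |
| Salim *et al.* [8] | No | $n\sqrt\kappa$ | $\sqrt{\kappa\chi}$ |
| Zhu *et al.* [9] | Yes | $\widetilde{\mathcal O}(n\sqrt{\kappa\chi})$ | $\widetilde{\mathcal O}(\sqrt{\kappa\chi})$ |
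| Li and Grigas [10] | Yes | $n\sqrt{\kappa\chi}$ | $\sqrt{\kappa\chi}$ |
| AL-SADMM | Yes | $n+\sqrt{n\bar\kappa}$ | $\sqrt{\kappa\chi}$ |

To our knowledge, the last row is new for general $h$ even when $n=1$.

Several ingredients are borrowed. The primal momentum and snapshot follow [4]–[6], and random gradient skipping appears in [13]. The predictor-corrector step comes from [17], with accelerated forms in [8], [11] and a randomized form in [18]. Our treatment of sampled blocks follows accelerated coordinate descent [19]. Attraction to a moving average was used for primal variables in [20], and the dual energy in [10] contains a term $\|A^T(\lambda-\lambda^*)\|^2$.

The new step is to average the multipliers at exactly the rate of the primal momentum. A joint primal-dual residual then obeys a recursion in which $A$, $h$, and the sampled block do not appear.

## III. Anchored Loopless Stochastic ADMM

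### A. Our AL-SADMM Algorithm

The mean mini-batch size $b$ may be any positive real number. The batch $I_k$ has $\lfloor b\rfloor+1$ indices with probability $b-\lfloor b\rfloor$, and $\lfloor b\rfloor$ indices otherwise. The indices are drawn independently, with probability $L_i/(n\bar L)$ for index $i$. Given a snapshot $w^k$, set

$$g^k=\nabla f(w^k)+\frac1b\sum_{i\in I_k}\frac{\bar L}{L_i}\big(\nabla f_i(x^k)-\nabla f_i(w^k)\big). \tag{3}$$

**Algorithm 1: AL-SADMM for the SC Problem (1)**

**Input:** momentum weights $\theta,\alpha$, mean batch size $b>0$, and probability $p\in(0,1]$. Set

$$\eta=\frac\theta\mu,\qquad \beta=\frac1{2m\eta a^2},\qquad \gamma=(m-1)\theta,\qquad t=\frac{\theta}{1-\gamma}.$$

**Initialize:** $u^0=z^0=w^0$ and $v^0=\lambda^0$, where $h+\langle\lambda^0,B\,\cdot\rangle$ is bounded below.

**For** $k=0,1,\dots$, with all random draws independent:

1. Set $x^k=\theta z^k+\alpha w^k+(1-\theta-\alpha)u^k$ and $\hat\lambda^k=(1-\theta)\lambda^k+\theta v^k$.
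2. Compute $g^k$ by (3), and set $\hat z^k=(1-\theta)z^k+\theta x^k-\eta(g^k+A^T\hat\lambda^k)$.
3. Draw $j$ uniformly from $\{1,\dots,m\}$, and find
$$y_j\in\arg\min_{y}\Big\{h_j(y)+\langle\hat\lambda^k_j,B_jy\rangle+\frac\beta2\|A_j\hat z^k+B_jy-c_j\|^2\Big\}.$$
4. Set $d_j=\beta(A_j\hat z^k+B_jy_j-c_j)$, $\ \lambda^{k+1}=\hat\lambda^k+U_jd_j$, and $z^{k+1}=\hat z^k-m\eta A_j^Td_j$.
5. Set $u^{k+1}=x^k+\theta(z^{k+1}-z^k)$ and $v^{k+1}=(1-t)v^k+t\lambda^{k+1}$.
6. Set $w^{k+1}=u^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

Three remarks explain the design.

1) Steps 2–4 form a linearized ADMM step with a primal correction. Step 1 pulls the multiplier toward its moving average $v^k$, which we call the *anchor*.
2) The vectors $A^T\lambda^k$ and $A^Tv^k$ are updated by the same recursions as $\lambda^k$ and $v^k$. Apart from vector additions and scalings, an iteration costs one constraint step and at most $2b+pn$ expected gradients. For $b<1$, the batch can be empty.
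3) One may take $\lambda^0=0$ if $h$ is bounded below. Otherwise, one full $y$-step and multiplier update from any point gives a valid $\lambda^0$.

### B. Convergence Analysis

*Assumption 3:* The function $f$ is $\mu$-SC with $\mu>0$.

Define

$$\begin{aligned}
F(x)&=D_f(x,x^*), & G(\lambda)&=h(y^*)+\langle\lambda,By^*\rangle-\inf_y\{h(y)+\langle\lambda,By\rangle\},\\
s(\lambda)&=\nabla f(x^*)+A^T\lambda, & H(\lambda)&=G(\lambda)+\frac1{2L}\|s(\lambda)\|^2.
\end{aligned}$$

The function $G$ takes values in $[0,\infty]$, is convex, and separates over the blocks. By (2), $H$ vanishes exactly on $\Lambda^*$.

*Assumption 4 (Dual Error Bound):* There is $\sigma>0$ such that $H(\lambda)\ge\frac{\sigma}{2L}\operatorname{dist}^2(\lambda,\Lambda^*)$ for all $\lambda$.

*Proposition 1:* Assumption 4 holds in each of the following cases.

- (a) $A$ has full row rank, with $\sigma=\sigma_{\min}(AA^T)$. In this case $K=m\sqrt{\kappa\chi}$.
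- (b) $h$ is $L_h$-smooth and $[A\ B]$ has full row rank, with $\sigma=\sigma_{\min}(AA^T+\frac L{L_h}BB^T)$.
- (c) $A$ is arbitrary, $B=-I$, $c=0$, and $h$ is the support function of a polyhedron $P$, such as $h=\tau\|\cdot\|_1$. Here $\sigma$ depends only on $A$ and the normals defining $P$.
- (d) In case (c), $h=\tau\|\cdot\|_1$ and $A=[M;I]$, where $M$ is the oriented incidence matrix of a graph on $d_1$ vertices. Here one can take $\sigma=d_1^{-2}$.

Case (a) is the assumption of [1], and case (c) includes its graph-guided logistic regression model.

#### 1) Convergence Criterion

Let $Q=\beta^{-1}I-\eta AA^T$. Since $\|A\|_2^2\le ma^2$, we have $\frac1{2\beta}I\preceq Q\preceq\frac1\beta I$. Write $\operatorname{dist}_Q$ for distance in the norm $\|\lambda\|_Q=(\lambda^TQ\lambda)^{1/2}$. Set

$$\bar\lambda^k=(1-\gamma)v^k+\gamma\lambda^k,\qquad e^k=\mu(z^k-x^*)+s(\bar\lambda^k).$$

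Our Lyapunov function is

$$\Phi^k=\Psi^k+\Big(\frac12+\frac\theta{4p}\Big)F(w^k),\qquad \Psi^k=W^k+\Gamma^k+V^k, \tag{4}$$

where

$$\begin{aligned}
W^k&=F(u^k)+\frac\mu2\|z^k-x^*\|^2+\frac1{2L}\|e^k\|^2,\\
\Gamma^k&=(1-\gamma)G(v^k)+\gamma G(\lambda^k),\\
V^k&=\frac{m\theta}2\operatorname{dist}_Q^2(\lambda^k,\Lambda^*).
\end{aligned}$$

The initial error $\mathcal E_0=F(u^0)+H(\lambda^0)$ is finite and does not depend on the algorithm's parameters.

#### 2) One-Iteration Analysis

Throughout, Assumptions 1–4 hold and

$$0<\theta\le\frac1{4K},\qquad \frac{3\theta^2\bar\kappa}{b}\le\alpha\le1-\theta. \tag{5}$$

In particular, $\gamma<1/4$ and $\theta\le t\le4\theta/3\le1/3$, and every term in (4) is nonnegative.

*Lemma 1 (Variance Upper Bound):* The error $\xi^k=g^k-\nabla f(x^k)$ satisfies $\mathbb E_k\xi^k=0$ and $\mathbb E_k\|\xi^k\|^2\le\frac{2\bar L}bD_f(w^k,x^k)$.

Let $\nu^k=\hat\lambda^k+mU_jd_j$, and define the coupling term $C^k=\theta\langle s(\nu^k),z^{k+1}-x^*\rangle$.

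*Lemma 2 (Primal Progress):*

$$\mathbb E_k[W^{k+1}+C^k]\le(1-\theta)W^k+\alpha\big(F(w^k)-F(u^k)\big).$$

*Lemma 3 (Dual Progress):*

$$\mathbb E_k[\Gamma^{k+1}+V^{k+1}-C^k]\le(1-\theta)(\Gamma^k+V^k)+\frac\theta3(W^k+\Gamma^k).$$

Adding the two lemmas cancels the coupling term and gives

$$\mathbb E_k\Psi^{k+1}\le\Big(1-\frac\theta2\Big)\Psi^k+\alpha\big(F(w^k)-F(u^k)\big). \tag{6}$$

This leads to the main result.

***Theorem 1:*** Suppose that Assumptions 1–4 hold. For any $p\in(0,1]$ and $b>0$, run Algorithm 1 with

$$\alpha=\frac p2,\qquad \theta=\min\Big\{\frac1{4K},\ p,\ \sqrt{\frac{pb}{6\bar\kappa}}\Big\}.$$

Then, for all $k\ge0$,

$$\mathbb E_k\Phi^{k+1}\le\Big(1-\frac\theta4\Big)\Phi^k\qquad\text{and}\qquad \mathbb E\Phi^k\le5\Big(1-\frac\theta4\Big)^k\mathcal E_0. \tag{7}$$

***Corollary 1:*** Let $0<\varepsilon\le\mathcal E_0$, $p=\frac1{4K}\max\{1,\sqrt{6\bar\kappa/n}\}$, and $b=pn$. Then $\mathbb E\Phi^T\le\varepsilon$ after

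$$T=\Big\lceil16K\log\frac{5\mathcal E_0}\varepsilon\Big\rceil$$

iterations. The expected number of component gradients is at most

$$4n+12\max\{n,\sqrt{6n\bar\kappa}\}\log\frac{5\mathcal E_0}\varepsilon.$$

*Discussion 1:* As the constraint becomes worse conditioned, $b$ and $p$ decrease, so the same gradients are spread over more constraint steps. Underestimating $\sigma$ therefore leaves the gradient bound unchanged. Under full row rank, sampling $m$ equally costly blocks improves the bound on constraint work by the factor $\|A\|_2/a$, which can reach $\sqrt m$.

*Remark 1:* The criterion also controls $y$. Let $\hat y$ solve all $m$ subproblems of step 3 with $(z^k,\lambda^k)$ in place of $(\hat z^k,\hat\lambda^k)$. Let $\lambda^*\in\Lambda^*$ be nearest to $\lambda^k$. Then

$$\beta^2\|B(\hat y-y^*)\|^2+2\beta\big[h(\hat y)-h(y^*)+\langle\lambda^*,B(\hat y-y^*)\rangle\big]\le\|\lambda^k-\lambda^*+\beta A(z^k-x^*)\|^2. \tag{8}$$

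The right side is at most a fixed multiple of $\Psi^k$. Hence the squared constraint violation at $(z^k,\hat y)$ and the regularizer gap used in [1] also decay at the rate in (7).

### C. Extension to Very Large Sample Sizes

For $n\gg\bar\kappa$, less frequent snapshots reduce the gradient count further.

***Theorem 2:*** Suppose that Assumptions 1–4 hold, $6\le\ell\le\log(n/\bar\kappa)$, $0<\varepsilon\le\mathcal E_0$, and $0<\delta<1/2$. Run Algorithm 1 with $\theta=1/(4K)$, $p=\theta/\ell$, $b=pn$, and $\alpha=3\theta^2\bar\kappa/b$. Set

$$J=\Big\lceil\frac{16}\ell\log\frac{5\mathcal E_0}{\varepsilon\delta}+8\log\frac1\delta\Big\rceil,\qquad T=2J\lceil1/p\rceil.$$

Then $\Psi^T\le\varepsilon$ with probability at least $1-2\delta$. The expected number of component gradients is at most $n+7nJ$.

For $\varepsilon\le\mathcal E_0/2$, take $\ell=\min\{\log(n/\bar\kappa),\log(\mathcal E_0/\varepsilon)\}$ if this is at least 6. Otherwise use Corollary 1 and Markov's inequality. At any fixed confidence level, AL-SADMM then needs

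$$\mathcal O\Big(n+\Big(\sqrt{n\bar\kappa}+\frac n{1+\log_+(n/\bar\kappa)}\Big)\log\frac{\mathcal E_0}\varepsilon\Big)\ \text{gradients and }\ \mathcal O\Big(K\log\frac{\mathcal E_0}\varepsilon\Big)\ \text{constraint steps}. \tag{9}$$

## IV. Optimality of AL-SADMM

Consider methods that access (1) through $\nabla f_i$, products with $A_j$ and $A_j^T$, and the $y_j$-subproblems. Such a method is *zero-respecting* if its queries and output use only coordinates that were nonzero in an earlier answer. It may be adaptive and randomized. The class contains the usual linear-span methods started at zero, including Algorithm 1.

The following constructions adapt known ones, from [7], [21] for gradients and [8], [10], [22] for matrix products. We include them to confirm optimality in our setting.

***Theorem 3:*** Let $n,m\ge1$, $\kappa\ge2$, $\chi\ge9$, and $0<\varepsilon\le10^{-5}$. For each bound below, there is an instance of (1) with $L_i=L=\kappa\mu$, $B=-I$, $c=0$, and $A$ of full row rank with $a^2/\sigma_{\min}(AA^T)\le\chi$. On this instance, every zero-respecting run that reaches $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ uses

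- (a) $\Omega\big(n+(\sqrt{n\kappa}+\frac n{1+\log_+(n/\kappa)})\log\frac1\varepsilon\big)$ component gradients;
- (b) $\Omega\big(m\sqrt{\kappa\chi}\log\frac1\varepsilon\big)$ block matrix products.

On both instances, the zero initialization has $\mathcal E_0=\mathcal O(L\|x^*\|^2)$.

For this relative accuracy, the logarithm in (9) is $\mathcal O(\log(\kappa/\varepsilon))$. Both bounds in (9) are thus tight up to absolute constants once $\varepsilon\le1/\kappa$.

## V. Conclusion and Further Work

One loopless ADMM attains the optimal gradient and constraint complexities for the SC problem (1) simultaneously. Its analysis needs only a dual error bound and allows sampled constraints.

The guarantees concern AL-SADMM, and we make no claim that the algorithms of [1] attain them. The parameters require lower bounds on $\mu$ and $\sigma$, and optimality is shown within the zero-respecting class. Adapting to unknown constants and evaluating the method numerically remain open.

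## Appendix: Proofs

Within one iteration, we drop the index $k$ and write $+$ for $k+1$.

### A. Proof of Proposition 1

For $\lambda^*\in\Lambda^*$ we have $s(\lambda)=A^T(\lambda-\lambda^*)$. Together with $G\ge0$, this gives (a). In that case $\sigma\le a^2$, so $\chi\ge1$ and $K=m\sqrt{\kappa\chi}$.

For (b), a gradient step on $h+\langle\lambda,B\,\cdot\rangle$ from $y^*$ shows that $G(\lambda)\ge\|B^T(\lambda-\lambda^*)\|^2/(2L_h)$. Add $\|s(\lambda)\|^2/(2L)$.

In (c), $G=\infty$ outside $P$, and $G(\lambda)=\langle A^T(\lambda^*-\lambda),x^*\rangle$ on $P$. Hence $\Lambda^*=P\cap\{s=0\}$. Hoffman's theorem [23] bounds the distance to a nonempty polyhedron by a constant times the norm of the constraint violation. The constant depends only on the coefficient matrices. For $\lambda\in P$, the violation is $\|s(\lambda)\|$, which proves (c).

In (d), $P$ is a box. For $\lambda\in P$, view $\lambda^*-\lambda$ as a flow on the graph with an extra vertex joined to all others. Decompose it, without cancellation on any edge, into cycles and simple paths from sources to sinks. Let $\varphi$ be the sum of the path flows. Then $s(\lambda+\varphi)=0$, and $\lambda+\varphi$ lies coordinatewise between $\lambda$ and $\lambda^*$. Thus $\lambda+\varphi\in\Lambda^*$. Each path has at most $d_1$ edges, and the path weights total at most $\|s(\lambda)\|_1$. Therefore $\|\varphi\|\le\sqrt{d_1}\|s(\lambda)\|_1\le d_1\|s(\lambda)\|$. ∎

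### B. Proof of Lemma 1

Let $X=(\bar L/L_i)(\nabla f_i(x)-\nabla f_i(w))$ for one sampled index. Then $\mathbb EX=\nabla f(x)-\nabla f(w)$. The standard bound $\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2L_iD_{f_i}(w,x)$ gives $\mathbb E\|X\|^2\le2\bar LD_f(w,x)$. The batch size has mean $b$ and variance at most $b$. Hence $\mathbb E_k\xi=0$ and

$$b^2\,\mathbb E_k\|\xi\|^2=b\,\mathbb E\|X-\mathbb EX\|^2+\operatorname{Var}(|I_k|)\|\mathbb EX\|^2\le b\,\mathbb E\|X\|^2.\qquad∎$$

### C. Proof of Lemma 2

*The residual.* Steps 2 and 4 give

$$z^+=(1-\theta)z+\theta x-\eta(g+A^T\nu). \tag{10}$$

We have $(1-\gamma)t=\theta$, $\gamma+\theta=m\theta$, and $\theta\nu=m\theta\lambda^+-\gamma\hat\lambda$. Therefore

$$\bar\lambda^+=(1-\gamma-\theta)v+m\theta\lambda^+=(1-\theta)\bar\lambda+\theta\nu. \tag{11}$$

Let $r=\nabla F(x)-\mu(x-x^*)$. Since $\mu\eta=\theta$, the terms $A^T\nu$ from (10) and (11) cancel in $e^+$, leaving

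$$e^+=(1-\theta)e-\theta(r+\xi).$$

By unbiasedness and convexity,

$$\mathbb E_k\|e^+\|^2\le(1-\theta)\|e\|^2+\theta\|r\|^2+\theta^2\mathbb E_k\|\xi\|^2. \tag{12}$$

The function $f-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth, so

$$D_f(x^*,x)\ge\frac\mu2\|x-x^*\|^2+\frac1{2L}\|r\|^2. \tag{13}$$

*The distance.* With $\Delta=z^+-z$, equation (10) reads

$$\theta\big(\nabla F(x)+\xi+s(\nu)\big)=-(1-\theta)\mu\Delta-\theta\mu(z^+-x).$$

Take the inner product with $z^+-x^*$, expand the right side into squares, and drop $-\frac{\theta\mu}2\|z^+-x\|^2$. This yields

$$\frac\mu2\|z^+-x^*\|^2+C\le\frac{(1-\theta)\mu}2\big(\|z-x^*\|^2-\|\Delta\|^2\big)+\frac{\theta\mu}2\|x-x^*\|^2-\theta\langle\nabla F(x)+\xi,z^+-x^*\rangle. \tag{14}$$

*The function value.* The function $\hat F=F-D_f(\cdot,x)$ is affine, lies below $F$, and satisfies $\hat F(z^+)=\langle\nabla F(x),z^+-x^*\rangle-D_f(x^*,x)$. Smoothness gives $F(u^+)\le\hat F(u^+)+\frac{L\theta^2}2\|\Delta\|^2$. Since $u^+=\theta z^++\alpha w+(1-\theta-\alpha)u$,

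$$\begin{aligned}F(u^+)\le{}&(1-\theta-\alpha)F(u)+\alpha F(w)-\alpha D_f(w,x)-\theta D_f(x^*,x)\\&+\theta\langle\nabla F(x),z^+-x^*\rangle+\frac{L\theta^2}2\|\Delta\|^2.\end{aligned} \tag{15}$$

*The noise.* By (5), $(1-\theta)\mu-L\theta^2\ge\mu/2$. Young's inequality gives

$$-\theta\langle\xi,z^+-x^*\rangle-\frac\mu4\|\Delta\|^2\le-\theta\langle\xi,z-x^*\rangle+\frac{\theta^2}\mu\|\xi\|^2,$$

and the first term on the right has mean zero. Add the expectations of (14) and (15) to $1/(2L)$ times (12), and apply (13). We obtain

$$\mathbb E_k[W^++C]\le(1-\theta)W+\alpha\big(F(w)-F(u)\big)+\theta^2\Big(\frac1\mu+\frac1{2L}\Big)\mathbb E_k\|\xi\|^2-\alpha D_f(w,x).$$

By Lemma 1 and (5), the last two terms sum to at most $(3\theta^2\bar\kappa/b-\alpha)D_f(w,x)\le0$. ∎

### D. Proofs of Lemma 3 and Remark 1

Condition also on $g$, so that only $j$ is random. For the analysis, let $y$ and $d$ stack the vectors $y_j$ and $d_j$ that steps 3 and 4 would produce for all $m$ blocks. Put $\tilde\lambda=\hat\lambda+d=\mathbb E_j\nu$. By the optimality condition of step 3, $y$ minimizes $h+\langle\tilde\lambda,B\,\cdot\rangle$. Thus, for every $\lambda^*\in\Lambda^*$,

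$$\langle\tilde\lambda-\lambda^*,B(y^*-y)\rangle=G(\tilde\lambda)+\big[h(y)-h(y^*)+\langle\lambda^*,B(y-y^*)\rangle\big], \tag{16}$$

where the bracket is nonnegative by (2). In particular, $G(\tilde\lambda)$ is finite. By separability, convexity, and induction, so are all $G(\lambda^k)$ and $G(v^k)$. We also have

$$A(\hat z-x^*)=d/\beta+B(y^*-y). \tag{17}$$

*The coupling term.* Let $\lambda^*$ be the $Q$-projection of $\hat\lambda$ onto $\Lambda^*$, and put $q=\hat\lambda-\lambda^*$. Then $s(\nu)=A^T(q+mU_jd_j)$. By step 4, (16), (17), and $m\eta a^2=1/(2\beta)$,

$$\begin{aligned}\frac1\theta\mathbb E_jC&=\langle q+d,A(\hat z-x^*)\rangle-\eta\langle q,AA^Td\rangle-m\eta\sum_{j=1}^m\|A_j^Td_j\|^2\\&\ge G(\tilde\lambda)+\langle q,Qd\rangle+\frac1{2\beta}\|d\|^2.\end{aligned}$$

On the other hand, $Q\preceq I/\beta$ gives

$$\frac m2\,\mathbb E_j\big[\|q+U_jd_j\|_Q^2-\|q\|_Q^2\big]\le\langle q,Qd\rangle+\frac1{2\beta}\|d\|^2.$$

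Since $q+U_jd_j=\lambda^+-\lambda^*$, these inequalities imply

$$\mathbb E_j[V^+-C]\le\frac{m\theta}2\operatorname{dist}_Q^2(\hat\lambda,\Lambda^*)-\theta G(\tilde\lambda). \tag{18}$$

*The dual gap.* Separability gives $m\,\mathbb E_jG(\lambda^+)=G(\tilde\lambda)+(m-1)G(\hat\lambda)$. Convexity gives $\Gamma^+\le(1-\gamma-\theta)G(v)+m\theta G(\lambda^+)$ and $G(\hat\lambda)\le(1-\theta)G(\lambda)+\theta G(v)$. Together,

$$\mathbb E_j\Gamma^+\le(1-\theta)\Gamma+\theta G(\tilde\lambda). \tag{19}$$

*The anchor.* We have $\hat\lambda=(1-t)\lambda+t\bar\lambda$, and the squared distance to a convex set is convex. Therefore

$$\frac{m\theta}2\operatorname{dist}_Q^2(\hat\lambda,\Lambda^*)\le(1-\theta)V+t\,\frac{m\theta}{2\beta}\operatorname{dist}^2(\bar\lambda,\Lambda^*). \tag{20}$$

By (5), $m\theta/(2\beta)=m^2\theta^2a^2/\mu\le\sigma/(16L)$. Assumption 4 then gives

$$\frac{m\theta}{2\beta}\operatorname{dist}^2(\bar\lambda,\Lambda^*)\le\frac18H(\bar\lambda). \tag{21}$$

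Since $G(\bar\lambda)\le\Gamma$ and $s(\bar\lambda)=e-\mu(z-x^*)$,

$$H(\bar\lambda)\le\Gamma+\frac{\|e\|^2+\mu^2\|z-x^*\|^2}L\le\Gamma+2W.$$

The last term of (20) is thus at most $\frac t4(W+\Gamma)\le\frac\theta3(W+\Gamma)$. Combining (18)–(20) and averaging over $g$ proves Lemma 3.

For (8), use (16) and (17) with $(z^k,\lambda^k,\hat y)$ in place of $(\hat z,\hat\lambda,y)$. Equation (17) becomes

$$(\tilde\lambda-\lambda^*)+\beta B(y^*-\hat y)=\lambda^k-\lambda^*+\beta A(z^k-x^*).$$

Take squared norms, apply (16), and drop $\|\tilde\lambda-\lambda^*\|^2+2\beta G(\tilde\lambda)\ge0$. ∎

### E. Proofs of Theorem 1 and Corollary 1

The parameters of Theorem 1 satisfy (5). Let $c_0=\frac12+\frac\theta{4p}\le\frac34$, so that $pc_0=\alpha+\theta/4$. Since $\mathbb E_kF(w^+)=(1-p)F(w)+pF(u)$, inequality (6) gives

$$\mathbb E_k\Phi^+\le\Big(1-\frac\theta2\Big)\Psi+\frac\theta4F(u)+\Big(c_0-\frac\theta4\Big)F(w)\le\Big(1-\frac\theta4\Big)\Phi.$$

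The last step uses $F(u)\le\Psi$ and $c_0\le1$.

At $k=0$, strong convexity gives $W^0\le4F(u^0)+\|s(\lambda^0)\|^2/L$. Also $\Gamma^0=G(\lambda^0)$, and $V^0\le H(\lambda^0)/8$ by (21). Hence, whenever (5) holds,

$$\Psi^0\le4F(u^0)+\tfrac{17}8H(\lambda^0). \tag{22}$$

Thus $\Phi^0\le5\mathcal E_0$, which completes the proof of (7).

In Corollary 1, $p\le1$ because $\bar\kappa\le n\kappa$ and $K\ge\sqrt\kappa$. The minimum defining $\theta$ equals $1/(4K)$, which gives the stated $T$. The expected gradient count is at most $n+(2b+pn)T=n+3pnT$. Substituting $p$ and $T$ gives the stated bound. ∎

### F. Proof of Theorem 2

Here $\alpha=3\theta\ell\bar\kappa/n\le3\theta\ell e^{-\ell}\le\theta/2$, so (5) holds. Inequality (6) averages only over the batch and the block. It therefore remains valid after conditioning on all the coin flips in step 6.

Under this conditioning, $w^k=u^{\tau(k)}$ for a deterministic sequence with $\tau(0)=0$ and $\tau(k+1)\in\{\tau(k),k\}$. Let $\psi_k$ be the conditional mean of $\Psi^k$. Then

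$$\psi_{k+1}\le(1-\theta/2)\psi_k+\alpha\psi_{\tau(k)}.$$

Since $\alpha\le\theta/2$, the sequence $M_k=\max\{\psi_k,\psi_{\tau(k)}\}$ is nonincreasing. Put $N=\lceil1/p\rceil\ge\ell/\theta$. For any $k_0$ and $k\ge k_0+N$, unrolling the recursion gives

$$\psi_k\le\Big(e^{-\theta N/2}+\frac{2\alpha}\theta\Big)M_{k_0}\le\big(e^{-\ell/2}+6\ell e^{-\ell}\big)M_{k_0}\le e^{-\ell/4}M_{k_0},$$

where the last inequality uses $\ell\ge6$.

Split the run into $J$ windows of $2N$ iterations. Call a window *good* if the snapshot is refreshed in its second half. Across a good window, $M_k$ is multiplied by at most $e^{-\ell/4}$. The windows are good independently, each with probability $1-(1-p)^N>1/2$.

By Hoeffding's inequality, at least $J/4$ windows are good except with probability at most $e^{-J/8}\le\delta$. When they are, (22) gives $\psi_T\le5\mathcal E_0e^{-\ell J/16}\le\varepsilon\delta$. Markov's inequality then yields $\Pr(\Psi^T>\varepsilon)\le2\delta$. The expected gradient count is at most $n+3pnT\le n+6(1+p)nJ\le n+7nJ$. ∎

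### G. Proof of Theorem 3

Given $\omega>0$, let $\rho\in(0,1)$ solve $\rho+1/\rho=2+\omega$. Then $\log(1/\rho)\le\min\{\sqrt\omega,\log(2+\omega)\}$. Choose $N\ge m$ with $\rho^{2N}\le\varepsilon$, and define

$$\phi(\zeta)=(\zeta_1-1)^2+\sum_{l<N}(\zeta_l-\zeta_{l+1})^2+(1-\rho)\zeta_N^2.$$

This function is convex and 8-smooth. The minimizer of $\phi+\omega\|\cdot\|^2$ is $\zeta_l=\rho^l$. The entries beyond depth $D$ carry at least a fraction $\rho^{2D}-\varepsilon$ of its squared norm.

Both instances consist of identical copies of this chain. By Jensen's inequality, an output with relative squared error at most $\varepsilon$ reaches an average depth

$$\bar D\ge\frac{\log(1/(2\varepsilon))}{2\min\{\sqrt\omega,\log(2+\omega)\}}. \tag{23}$$

*(a)* Let $x=(x_1,\dots,x_n)\in(\mathbb R^N)^n$, $A=I$, $h=0$, and

$$f_i(x)=\frac{L-\mu}8\phi(x_i)+\frac\mu2\|x\|^2,\qquad \omega=\frac{4n}{\kappa-1}.$$

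Only a query to $\nabla f_i$ can increase the depth in copy $i$, and it does so by at most one. At least $n\bar D$ queries are therefore needed. At least $(1-\varepsilon)n$ are also needed, since an unqueried copy contributes relative squared error $1/n$. Together with (23), this proves (a). Here $\mathcal E_0=F(0)\le L\|x^*\|^2/2$.

*(b)* Let $S=\lfloor\sqrt\chi/3\rfloor$ and $\omega=6/(\kappa-1)$. Use $m$ copies, each with $N$ groups of $3S$ coordinates $x_{l,1},\dots,x_{l,3S}$. The matrix $A_j$ takes differences of consecutive coordinates within each group of copy $j$, and $h_j$ is the indicator of $\{0\}$. Then $a^2\le4$ and

$$\sigma_{\min}(AA^T)=4\sin^2\frac\pi{6S}\ge\frac4{9S^2}\ge\frac4\chi.$$

Let every $f_i$ equal $\frac\mu2\|x\|^2$ plus the sum over the copies of

$$\frac{L-\mu}4\sum_{o=1}^S\Big[(x_{1,o}-1)^2+\sum_{l<N}(x_{l,2S+o}-x_{l+1,o})^2+(1-\rho)x_{N,2S+o}^2\Big].$$

Each coordinate occurs in at most one of these squares, so $f_i$ is $L$-smooth. Feasible points are constant on groups. On them, each copy's objective is a multiple of $\phi+\omega\|\cdot\|^2$.

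Group $l+1$ can first be reached only in its first third, and only after the last third of group $l$ has been reached. Crossing the middle third takes at least $S$ products with $A_j^T$. At least $mS(\bar D-1)$ products are therefore needed. By (23), $\bar D\ge2$ and $\bar D=\Omega(\sqrt\kappa\log(1/\varepsilon))$, which proves (b).

Finally, $G=0$, $\|\nabla f(0)\|\le L\sqrt{mS}/2$, and $\|x^*\|\ge\rho\sqrt{3mS}$ with $\rho\ge1/8$. Hence $\|\nabla f(x^*)\|=\mathcal O(L\|x^*\|)$ and $\mathcal E_0=\mathcal O(L\|x^*\|^2)$. ∎
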